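# A Variable-Metric Non-monotone Arc Search Method with the Optimal Linear Rate for Mixed Variational Inequalities and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a descent method for the Fukushima regularized gap that attains the optimal linear rate. The method searches along an arc, whose points are computed with the regularization parameter enlarged by the step length. For an $m$-strongly monotone, $L$-Lipschitz mixed variational inequality it converges linearly for every regularization parameter and every sequence of positive definite trial matrices, without differentiability. With a parameter obtained from two operator values, it reduces the gap by a factor $\varepsilon$ in $O((L/m)\log(1/\varepsilon))$ evaluations. The recent scaled gap-function method of Alshahrani needs order $(L/m)^2\log(1/\varepsilon)$, whatever its step-size rule. Under the smoothness assumed for that method, a Broyden update gives an explicit global superlinear rate. We also treat non-Euclidean norms and merely monotone operators, and we prove the R-linear rate for equilibrium problems that was left open for Alshahrani's method.

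**Keywords:** mixed variational inequality; equilibrium problem; regularized gap; arc search; optimal complexity; quasi-Newton method.

**AMS Subject Classification:** 65K15; 90C33; 49J40; 90C53.

## 1. Introduction

Consider a nonempty closed convex set $K\subseteq\mathbb R^n$, a map $F:K\to\mathbb R^n$, and a proper convex lower semicontinuous function $\varphi$ on $K$. The *mixed variational inequality* asks for $x^*\in K$ with
$$\langle F(x^*),y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0\qquad\forall y\in K.\tag{MVI}$$
The case $\varphi=0$ is the *variational inequality* (VI). For a bifunction $G$ that vanishes on the diagonal of $K\times K$, the *equilibrium problem* asks for $x^*\in K$ with
$$G(x^*,y)\ge0\qquad\forall y\in K.\tag{EP}$$

These problems have no objective on which to run a line search. The usual substitute is the regularized gap of Fukushima [1],
$$g_\alpha(x)=\max_{y\in K}\Big\{\langle F(x),x-y\rangle+\varphi(x)-\varphi(y)-\tfrac1{2\alpha}\|y-x\|^2\Big\},\tag{1}$$
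or its equilibrium form due to Mastroeni [2]. It is nonnegative, and its zeros are the solutions. We denote the maximizer by $y_\alpha(x)$.

Alshahrani [3] recently proposed the scaled gap-function method (SGFM). It takes the norm in (1) from a matrix with spectrum in $[1/\mu,\mu]$ and searches along $y_\alpha(x)-x$, using a moving-average Armijo test of Zhang–Hager type [4]. His main result [3, Theorem 5.7] concerns a VI whose operator is $C^{1,1}$, $m$-strongly monotone and $L$-Lipschitz. It gives R-linear convergence for $\alpha<2m/(\mu^3L^2)$, with a ratio no smaller than $(1-m^2/(\mu^4L^2))^{1/2}$. For mixed problems and for changing metrics the line search is replaced by a fixed step, and the changes of metric must be summable. The rate for equilibrium problems is left open.

The quadratic dependence on $\kappa=L/m$ is caused by the search direction itself (Proposition 5.6), so we replace the segment by an arc. For a VI in the Euclidean norm, with $\Pi_K$ the projection, the arc is
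$$z=x+\tfrac{s}{\alpha+s}\big(\Pi_K(x-(\alpha+s)F(x))-x\big),\qquad x(s)=x+\tfrac{s}{\alpha+s}\big(\Pi_K(x-(\alpha+s)F(z))-x\big).$$
We prove that $g_\alpha(x(s))\le g_\alpha(x)$ for every monotone $L$-Lipschitz $F$, every $\alpha>0$ and every $s\le1/L$. Setting $\alpha=0$ in the formula gives Korpelevich's extragradient step [5]. That step can increase the regularized gap however small $s$ is (Example 3.3).

Three groups of earlier results are relevant. The first concerns gap descent. Nonsmooth strongly monotone operators are treated in [6], and monotone operators on bounded sets, with adjustments of the regularization parameter, in [7, 8]. Linear rates under error bounds are proved in [9, 10]. We know of no result in this group with a complexity linear in $\kappa$.

The second concerns the extragradient method. It converges linearly under error bounds [11], and it reduces the distance to the solution at the optimal order $\kappa\log(1/\varepsilon)$; see [12, 13] for lower bounds. It also decreases the operator norm [14] and, under constraints, the tangent residual [15]. Our descent inequality extends the mechanism of those two papers to the functions $g_\alpha$. The closest work is that of Upadhyaya, Latafat and Giselsson [16], who construct a Lyapunov function for the extragradient method and use it to safeguard fast directions. Their function is tied to a Hilbert norm and to a fixed step below $1/L$. Our merit function does not depend on the step, so the search can find the step. Norms with a strongly convex square were used for variational inequalities in [17].

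The third concerns Newton-type steps. Safeguarding them by the regularized gap goes back to [18]. Broyden's method converges superlinearly near a solution [19], with explicit local rates given in [20]. Jiang and Mokhtari [21] obtain the optimal linear rate together with an explicit global superlinear rate. Their method is for unconstrained equations and takes $m$ as an input.

Our contributions are as follows.

1. A descent inequality for $g_\alpha$ along the arc, valid for nonsmooth data and in every norm with a strongly convex square (Proposition 3.2).
2. Linear convergence of a non-monotone arc search for every $\alpha>0$ (Theorem 5.3). Its complexity is $O(\kappa\log(1/\varepsilon))$, with no knowledge of $m$ or $L$ (Corollary 5.4). This order is optimal (Proposition 5.6).
3. Two variable-metric results. The norm defining the gap may change non-summably (Theorem 5.7). A Broyden update gives $g_\alpha(x_k)\le(c/k)^kg_\alpha(x_0)$ from any start (Theorem 5.8). To our knowledge, this is the first Jacobian-free method with both the optimal linear rate and an explicit global superlinear rate for constrained and mixed problems.
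4. Convergence for merely monotone operators, with fixed $\alpha$ and possibly unbounded $K$. The rate is R-linear under a gap error bound (Theorem 5.10).
5. R-linear convergence for equilibrium problems, both for the new method and for the unmodified SGFM (Theorem 5.11). This answers the first open question of [3].

Section 2 collects estimates for the gap. Section 3 introduces the arc, Section 4 states the algorithm, and Section 5 analyses it. Section 6 lists the remaining questions.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the standard inner product and $S$ for the solution set. Let $h=\varphi$ on $K$ and $h=+\infty$ elsewhere, and put $C=\operatorname{dom}h$. Then (MVI) reads $0\in F(x^*)+\partial h(x^*)$.

### 2.1 Metrics and monotonicity

**Definition 2.1.** A norm $\|\cdot\|$ is *admissible* with modulus $\gamma\in(0,1]$ if $\Omega=\frac12\|\cdot\|^2$ satisfies
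$$\Omega(tv+(1-t)w)\le t\Omega(v)+(1-t)\Omega(w)-\tfrac\gamma2t(1-t)\|v-w\|^2$$
for all $v,w$ and $t\in[0,1]$. Its dual norm is denoted $\|\cdot\|_*$.

We fix an admissible norm. From now on, $L>0$ and $0\le m\le L$ are constants such that
$$\langle F(x)-F(y),x-y\rangle\ge m\|x-y\|^2,\qquad\|F(x)-F(y)\|_*\le L\|x-y\|\qquad(x,y\in K).\tag{2}$$
We set $m_\alpha=\min\{m,1/\alpha\}$, and $\kappa=L/m$ when $m>0$.

**Remark 2.2.** Let $\mathfrak D_\mu$ be the set of symmetric matrices with spectrum in $[1/\mu,\mu]$. For $\mathcal D\in\mathfrak D_\mu$, the scaled norm $\langle v,\mathcal D^{-1}v\rangle^{1/2}$ used in [3] is admissible with $\gamma=1$. If $F$ has Euclidean constants $m_0,L_0$, then (2) holds in this norm with $m=m_0/\mu$ and $L=\mu L_0$. The $\ell_r$ norm, $1<r\le2$, is admissible with $\gamma=r-1$ in every dimension [22].

### 2.2 Gap functions

It helps to treat the operator value as a separate variable. For $x\in C$, $u\in\mathbb R^n$ and $\beta>0$, define
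$$\Psi_\beta(x,u)=\max_v\Big\{\langle u,v\rangle+\frac{h(x)-h(x-\beta v)}\beta-\Omega(v)\Big\}.\tag{3}$$
Then $g_\beta(x)=\beta\Psi_\beta(x,F(x))$. The objective is $\gamma$-strongly concave, so it has a unique maximizer $P_\beta(x,u)$. This maximizer is characterized by
$$v=P_\beta(x,u)\iff\partial\Omega(v)\cap\big(u+\partial h(x-\beta v)\big)\ne\emptyset.\tag{4}$$
Strong concavity and comparison with $v=0$ give
$$\tfrac\gamma2\|P_\beta(x,u)\|^2\le\Psi_\beta(x,u).\tag{5}$$

**Lemma 2.3 (Change of operator value).** If $v=P_\beta(x,u)$ and $v'=P_\beta(x,u')$, then
$$\tfrac\gamma2\|v'-v\|^2\le\Psi_\beta(x,u')-\Psi_\beta(x,u)-\langle u'-u,v\rangle\le\tfrac1{2\gamma}\|u'-u\|_*^2.$$
In particular, $\gamma\|v'-v\|\le\|u'-u\|_*$.

**Proof.** Let $\psi_u$ be the objective in (3), so that $\psi_{u'}=\psi_u+\langle u'-u,\cdot\rangle$. The left inequality is the strong concavity bound $\psi_{u'}(v')\ge\psi_{u'}(v)+\frac\gamma2\|v'-v\|^2$. Likewise $\psi_u(v')\le\psi_u(v)-\frac\gamma2\|v'-v\|^2$. Hence the middle expression is at most $\langle u'-u,v'-v\rangle-\frac\gamma2\|v'-v\|^2$, and Young's inequality gives the right inequality. ∎

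**Lemma 2.4 (Change of parameter).** Let $x\in C$, $s\ge0$, $\beta=\alpha+s$ and $p=P_\beta(x,F(x))$. Put
$$R(x,s)=g_\alpha(x)-\tfrac\alpha\beta g_\beta(x).$$
Then $R(x,s)\ge0$, and
$$\frac t{1+t}\,g_\alpha(x)\le R(x,s)+\frac{\alpha t}2\|p\|^2\qquad\text{for }0\le t\le s/\alpha.\tag{6}$$

**Proof.** Since $\alpha(1+t)\le\beta$, convexity gives
$$h(x)-h(x-\alpha(1+t)p)\ge\tfrac{\alpha(1+t)}\beta\big(h(x)-h(x-\beta p)\big).$$
Testing $\Psi_\alpha(x,F(x))$ with $v=(1+t)p$ therefore yields
$$\Psi_\alpha(x,F(x))\ge(1+t)\big(\Psi_\beta(x,F(x))+\tfrac12\|p\|^2\big)-\tfrac{(1+t)^2}2\|p\|^2.$$
Multiplying by $\alpha/(1+t)$ gives $g_\alpha(x)/(1+t)\ge g_\alpha(x)-R(x,s)-\frac{\alpha t}2\|p\|^2$, which is (6). The case $t=0$ gives $R\ge0$. ∎

### 2.3 Error bounds

The following estimates are of a standard kind; cf. [23].

**Lemma 2.5.** Let $x,w\in C$.

(i) If $0<b\le1/\alpha$ and $\langle F(x),x-w\rangle+h(x)-h(w)\ge b\|x-w\|^2$, then $g_\alpha(x)\ge\frac{\alpha b^2}2\|x-w\|^2$.

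(ii) If $m>0$ and $x^*\in S$, then $g_\alpha(x)\ge\frac{\alpha m_\alpha^2}2\|x-x^*\|^2$.

(iii) If $e\in F(w)+\partial h(w)$, then $g_\alpha(w)\le\frac\alpha2\|e\|_*^2$.

**Proof.** For (i), take $y=x+\alpha b(w-x)$ in (1) and use convexity of $h$. By (MVI) and (2), the hypothesis of (i) holds with $w=x^*$ and $b=m_\alpha$, which gives (ii). For (iii), the subgradient inequality bounds the objective of (1) at the point $w$ by $\langle e,w-y\rangle-\frac1{2\alpha}\|y-w\|^2\le\frac\alpha2\|e\|_*^2$. ∎

## 3. The search arc and its descent inequality

The construction rests on one observation. If the operator value is frozen, a step of length $s$ turns the subproblem with parameter $\alpha+s$ into the subproblem with parameter $\alpha$, and the maximizer stays the same.

**Lemma 3.1 (Parameter shift).** Let $x\in C$, $s>0$, $\beta=\alpha+s$, $v=P_\beta(x,u)$ and $x'=x-sv$. Then $x'\in C$, and
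$$P_\alpha(x',u)=v,\qquad\Psi_\alpha(x',u)\le\Psi_\beta(x,u).$$

**Proof.** Put $y=x-\beta v\in C$. Then $x'=\frac\alpha\beta x+\frac s\beta y\in C$ and $x'-\alpha v=y$. Condition (4) is therefore the same for $(x',\alpha)$ as for $(x,\beta)$, so $P_\alpha(x',u)=v$. By convexity, $(h(x')-h(y))/\alpha\le(h(x)-h(y))/\beta$. The other terms in the two maxima coincide. ∎

For $x\in C$ and $s>0$, put $\beta=\alpha+s$ and define the *search arc* $x(s)$ by
$$p=P_\beta(x,F(x)),\qquad z=x-sp,\qquad q=P_\beta(x,F(z)),\qquad x(s)=x-sq.\tag{7}$$
By Lemma 3.1, $z$ and $x(s)$ lie in $C$. The directional derivative of the Armijo rule is replaced by the *predicted decrease*
$$\Delta(x,s)=R(x,s)+\alpha\langle F(x)-F(x(s)),q\rangle+\tfrac{\alpha\gamma}2\|p-q\|^2.\tag{8}$$
It is computed without $m$ or $L$. Its three terms are nonnegative, the second because $\langle F(x)-F(x(s)),q\rangle\ge sm\|q\|^2$.

**Proposition 3.2 (Descent along the arc).** For all $x\in C$ and $\alpha,s>0$:

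(i) $g_\alpha(x(s))\le g_\alpha(x)-\big(1-s^2L^2/\gamma^2\big)\,\Delta(x,s)$;

(ii) $\Delta(x,s)\ge\frac13\min\{sm_\alpha,\gamma\}\,g_\alpha(x)$.

**Proof.** (i) Write $x^+=x(s)$ and $e=F(x^+)-F(z)$, so that $\|e\|_*\le sL\|p-q\|$. Lemma 3.1 gives $P_\alpha(x^+,F(z))=q$. We apply in turn the upper bound of Lemma 2.3, Lemma 3.1, and the lower bound of Lemma 2.3:
$$\begin{aligned}
\Psi_\alpha(x^+,F(x^+))&\le\Psi_\alpha(x^+,F(z))+\langle e,q\rangle+\tfrac1{2\gamma}\|e\|_*^2,\\
\Psi_\alpha(x^+,F(z))&\le\Psi_\beta(x,F(z)),\\
\Psi_\beta(x,F(z))&\le\Psi_\beta(x,F(x))-\langle F(x)-F(z),q\rangle-\tfrac\gamma2\|p-q\|^2.
\end{aligned}$$
Adding these and multiplying by $\alpha$ gives
$$g_\alpha(x^+)\le g_\alpha(x)-\Delta(x,s)+\tfrac\alpha{2\gamma}\|e\|_*^2.$$
The last term is at most $\frac{s^2L^2}{\gamma^2}\cdot\frac{\alpha\gamma}2\|p-q\|^2\le\frac{s^2L^2}{\gamma^2}\Delta(x,s)$.

(ii) Let $t=\frac12\min\{sm_\alpha,\gamma\}$, so that $t\le s/\alpha$ and $t\le\frac12$. Then
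$$sm\|q\|^2+\tfrac\gamma2\|p-q\|^2\ge t\big(\|q\|^2+\|p-q\|^2\big)\ge\tfrac t2\|p\|^2.$$
By (8) and (6),
$$\Delta(x,s)\ge R(x,s)+\tfrac{\alpha t}2\|p\|^2\ge\tfrac t{1+t}g_\alpha(x)\ge\tfrac{2t}3g_\alpha(x).\qquad∎$$

**Example 3.3 (The extragradient step can raise the gap).** Take the Euclidean norm, $\alpha=1$, $\varphi=0$, $K=\mathbb R\times[0,\infty)$, $\bar x=(0,1)$, and the strongly monotone operator
$$F(x)=\begin{pmatrix}2\\2\end{pmatrix}+\begin{pmatrix}1&-5\\5&1\end{pmatrix}(x-\bar x).$$
Near $\bar x$ we have $g_1(x)=\frac12F_1(x)^2+F_2(x)x_2-\frac12x_2^2$. The extragradient step of length $s$ leads to $\bar x-s(2,2)+O(s^2)$, where the gap equals $g_1(\bar x)+2s+O(s^2)$.

## 4. The arc search algorithm

Each iteration may first try a scaled step. Given a matrix $B_k$ with positive definite symmetric part, let $w_k$ be the unique solution of
$$0\in F(x_k)+B_k(w_k-x_k)+\partial h(w_k).\tag{9}$$
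For $B_k=(\alpha_k\mathcal D_k)^{-1}$ this is the scaled projection or resolvent step of [3]. For $B_k=\nabla F(x_k)$ it is the Josephy–Newton step [23]. The trial point is kept only if its gap is at most half the reference value, a safeguard of the type used in [16, 18].

> **Algorithm 1 (Gap descent with arc search).**
> Choose $x_0\in C$, $\alpha>0$, $\bar s>0$, $\delta,\sigma\in(0,1)$, and weights $0\le\eta_k\le\eta<1$. Set $\mathcal T_0=g_\alpha(x_0)$ and $s=\bar s$. For $k=0,1,\dots$:
>
> 1. If $g_\alpha(x_k)=0$, stop.
> 2. *Scaled step (optional).* Choose $B_k$ and solve (9). If $g_\alpha(w_k)\le\frac12\mathcal T_k$, set $x_{k+1}=w_k$ and go to step 4.
> 3. *Arc step.* Replace $s$ by $\min\{\bar s,s/\sigma\}$. While the test
> $$g_\alpha(x_k(s))\le\mathcal T_k-\delta\,\Delta(x_k,s)\tag{10}$$
> fails, replace $s$ by $\sigma s$. Then set $s_k=s$ and $x_{k+1}=x_k(s_k)$.
> 4. Set $\mathcal T_{k+1}=\eta_{k+1}\mathcal T_k+(1-\eta_{k+1})g_\alpha(x_{k+1})$.

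One test (10) costs two evaluations of $F$ and three proximal subproblems. Solving (9) requires no new evaluation of $F$.

**Assumption 4.1.** The norm is admissible, (2) holds, and $S\ne\emptyset$.

## 5. Convergence analysis

Assumption 4.1 is in force unless stated otherwise. We write $g_k=g_\alpha(x_k)$ and suppose that the algorithm does not stop, since otherwise it has found a solution.

**Lemma 5.1 (Moving averages).** Let $g_k\ge0$ be any sequence, with $\mathcal T_0=g_0$ and $\mathcal T_{k+1}=\eta_{k+1}\mathcal T_k+(1-\eta_{k+1})g_{k+1}$.

(i) If $g_{k+1}\le\mathcal T_k$, then $g_{k+1}\le\mathcal T_{k+1}$ and $\mathcal T_k-\mathcal T_{k+1}\ge(1-\eta)(\mathcal T_k-g_{k+1})\ge0$.

(ii) If $\rho\in(0,1)$ and $g_{k+1}\le\mathcal T_k-\rho g_k$ for all $k$, then $g_k\le\mathcal T_k\le\theta^kg_0$, where $\theta=\sqrt{1-(1-\eta)\rho}$.

**Proof.** Part (i) follows from $\mathcal T_k-\mathcal T_{k+1}=(1-\eta_{k+1})(\mathcal T_k-g_{k+1})$. In the setting of (ii) it gives $\mathcal T_1\le\theta^2\mathcal T_0$. For $k\ge1$ it gives
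$$\mathcal T_{k-1}-\mathcal T_{k+1}\ge(1-\eta)\big[(\mathcal T_{k-1}-g_k)+\rho g_k\big]\ge(1-\eta)\rho\,\mathcal T_{k-1}.$$
Thus $\mathcal T_{k+1}\le\theta^2\mathcal T_{k-1}$, and induction finishes the proof. ∎

**Lemma 5.2 (Arc search).** Step 3 terminates, $g_k\le\mathcal T_k$ for all $k$, and
$$s_k\ge s_{\min}:=\min\big\{\bar s,\ \sigma\gamma\sqrt{1-\delta}/L\big\}.$$
The first $N$ iterations use at most $5N+1+2\log_{1/\sigma}(\bar s/s_{\min})$ evaluations of $F$.

**Proof.** Suppose $g_k\le\mathcal T_k$, as holds for $k=0$. By Proposition 3.2(i), the test (10) passes whenever $s\le\gamma\sqrt{1-\delta}/L$. So the search terminates and never reduces $s$ below $s_{\min}$. Both kinds of step give $g_{k+1}\le\mathcal T_k$, and Lemma 5.1(i) gives $g_{k+1}\le\mathcal T_{k+1}$.

If $j$ tests fail during the first $N$ iterations, then $s_{\min}\le\bar s\sigma^{j-N}$. Hence there are at most $N+j\le2N+\log_{1/\sigma}(\bar s/s_{\min})$ tests, each costing two evaluations. The points $x_0$ and $w_k$ add at most $N+1$. ∎

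**Theorem 5.3 (Linear convergence).** Let $m>0$, let $x^*$ be the solution of (MVI), and set
$$\rho=\tfrac13\,\delta\,s_{\min}\min\{m,1/\alpha\},\qquad\theta=\sqrt{1-(1-\eta)\rho}.$$
For every $\alpha>0$ and every choice of the matrices $B_k$, Algorithm 1 satisfies
$$\frac{\alpha m_\alpha^2}2\|x_k-x^*\|^2\le g_\alpha(x_k)\le\theta^kg_\alpha(x_0)\qquad\text{for all }k.\tag{11}$$
If $\eta=0$, then $g_\alpha(x_{k+1})\le(1-\rho)g_\alpha(x_k)$ at every iteration.

**Proof.** Since $m\le L$, we have $s_{\min}m_\alpha\le\gamma$ and $\rho<\frac13$. At an arc step, (10), Proposition 3.2(ii) and Lemma 5.2 give
$$g_{k+1}\le\mathcal T_k-\rho g_k.\tag{12}$$
At an accepted scaled step, $g_{k+1}\le\frac12\mathcal T_k\le\mathcal T_k-\frac12g_k$, so (12) holds again. Lemmas 5.1(ii) and 2.5(ii) now give (11). If $\eta=0$, then $\mathcal T_k=g_k$ and (12) is the last claim. ∎

**Corollary 5.4 (Complexity without known constants).** Let $m>0$. Take any two distinct points $x,x'\in K$ and set
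$$\alpha=\bar s=\|x-x'\|/\|F(x)-F(x')\|_*.$$
For $0<\varepsilon\le\frac12$, Algorithm 1 reaches $g_k\le\varepsilon g_0$ within $O\big((\kappa/\gamma)\log(1/\varepsilon)\big)$ evaluations of $F$. The implied constant depends only on $\delta,\sigma,\eta$.

**Proof.** By (2), $1/L\le\alpha=\bar s\le1/m$. Hence $m_\alpha=m$ and $\rho=\delta\sigma\gamma\sqrt{1-\delta}/(3\kappa)$, while $\bar s/s_{\min}=O(\kappa/\gamma)$. Combine (11), the bound $1-\theta\ge(1-\eta)\rho/2$, and Lemma 5.2. ∎

In the notation of Remark 2.2, the factor in front of the logarithm is of order $\mu^2L_0/m_0$. The corresponding factor in [3, Theorem 5.7] is at least of the order of its square.

**Remark 5.5 (Locally Lipschitz operators).** Theorem 5.3 remains true if $F$ is strongly monotone and only locally Lipschitz on $K$. Consider all $x\in C$ with $g_\alpha(x)\le g_0$ and all $s\le\bar s$. These $x$ form a bounded set by Lemma 2.5(ii). By (5) and Lemmas 2.3 and 2.4,
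$$\|p\|^2\le\frac{2g_\alpha(x)}{\alpha\gamma},\qquad\gamma\|p-q\|\le\|F(x)-F(z)\|_*.\tag{13}$$
So the points $z$, and then the points $x(s)$, stay in a compact subset of $K$. The proofs use the Lipschitz bound only for the pair $z,x(s)$. It therefore suffices to take for $L\ge m$ a Lipschitz constant on that subset.

### 5.1 Optimality of the rate

The next result shows that no line search along the SGFM direction achieves the rate of Corollary 5.4, and that no deterministic method improves its order. Part (ii) adapts the classical resisting-oracle argument [12, 13] to the gap.

**Proposition 5.6 (Lower bounds).** Take the Euclidean norm, $h=0$, $\alpha>0$ and $0<m<L$.

(i) There is a linear $F$ on $\mathbb R^2$ satisfying (2) such that
$$g_\alpha\big(x+\lambda(y_\alpha(x)-x)\big)\ge(1-\kappa^{-2})g_\alpha(x)\qquad\text{for all }x\in\mathbb R^2,\ \lambda\in\mathbb R.$$

(ii) Let $n\ge2N+2$. For every deterministic method using $N$ evaluations of $F$, there is an affine $F$ satisfying (2) for which the output $\hat x$ obeys
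$$g_\alpha(\hat x)\ge\frac1\kappa\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2N}g_\alpha(0).$$
Thus guaranteeing $g_\alpha(\hat x)\le\varepsilon g_\alpha(0)$ requires $N\ge\frac{\kappa-1}4\log\frac1{\kappa\varepsilon}$.

**Proof.** Here $g_\alpha=\frac\alpha2\|F\|^2$ and $y_\alpha(x)-x=-\alpha F(x)$.

(i) Let $F(x)=mx+\sqrt{L^2-m^2}\,(-x_2,x_1)$. Then $\|F(x)\|=L\|x\|$, and for all real $t$,
$$\|x-tF(x)\|^2=(1-2tm+t^2L^2)\|x\|^2\ge(1-\kappa^{-2})\|x\|^2.$$

(ii) Put $a=(L+m)/2$, $b=(L-m)/2$ and $\zeta=b/a$. For orthonormal $u_1,\dots,u_{N+1}$, the map
$$F(x)=ax-b\sum_{i=1}^N\langle u_i,x\rangle u_{i+1}-u_1$$
satisfies (2), and $\|F(0)\|=1$. Call the queries $x^1,\dots,x^N$ and put $x^{N+1}=\hat x$. Once $x^j$ is known, choose $u_j$ orthogonal to $x^1,\dots,x^j,u_1,\dots,u_{j-1}$. Then $F(x^j)$ depends only on $u_1,\dots,u_j$, so the construction is consistent.

Let $v=\sum_{i=1}^{N+1}\zeta^{N+1-i}u_i$. Since $a\zeta=b$ and $u_{N+1}\perp\hat x$, we have $\langle v,F(\hat x)\rangle=-\zeta^N$. Also $\|v\|^2\le(1-\zeta^2)^{-1}\le\kappa$, so $\|F(\hat x)\|^2\ge\zeta^{2N}/\kappa$. The last claim follows from $\log(1/\zeta)\le2/(\kappa-1)$. ∎

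### 5.2 Variable metric

Theorem 5.3 places no restriction on how the trial matrices vary. We now also let the norm defining the gap vary, while keeping the search.

**Theorem 5.7 (Non-summable changes).** Let $\|\cdot\|_k$ be admissible norms with common constants $\gamma$, $m>0$ and $L$. Suppose that $\|v\|_k^2\le(1+\epsilon_k)\|v\|_{k+1}^2$ for all $v$, with $\epsilon_k\ge0$. Run iteration $k$ with the norm $\|\cdot\|_k$ and its gap $g^{(k)}_\alpha$, and replace step 4 by
$$\mathcal T_{k+1}=\eta_{k+1}(1+\epsilon_k)\mathcal T_k+(1-\eta_{k+1})g_\alpha^{(k+1)}(x_{k+1}).$$
Then, with $\theta$ as in Theorem 5.3 and $\pi_k=\prod_{j<k}(1+\epsilon_j)$,
$$\frac{\alpha m_\alpha^2}2\|x_k-x^*\|_k^2\le g_\alpha^{(k)}(x_k)\le\pi_k\theta^kg_\alpha^{(0)}(x_0).$$
The right side decays geometrically if $\limsup_k\frac1k\sum_{j<k}\epsilon_j<1-\theta$.

**Proof.** By (1) and the inequality $R\ge0$ of Lemma 2.4,
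$$g_\alpha^{(k+1)}\le g^{(k)}_{(1+\epsilon_k)\alpha}\le(1+\epsilon_k)g_\alpha^{(k)}.$$
Put $\tilde g_k=g_\alpha^{(k)}(x_k)/\pi_k$ and $\tilde{\mathcal T}_k=\mathcal T_k/\pi_k$. These sequences obey the recursion of Lemma 5.1. If $\tilde g_k\le\tilde{\mathcal T}_k$, the proofs of Lemma 5.2 and (12) apply to iteration $k$ and give
$$\tilde g_{k+1}\le g_\alpha^{(k)}(x_{k+1})/\pi_k\le\tilde{\mathcal T}_k-\rho\tilde g_k.$$
Lemma 5.1(i) continues the induction. Lemmas 5.1(ii) and 2.5(ii) then give the bounds. Finally, $\pi_k\theta^k\le\exp\big(\sum_{j<k}\epsilon_j-k(1-\theta)\big)$. ∎

For $\mathcal D_k\in\mathfrak D_\mu$ one may take $\epsilon_k=\mu\|\mathcal D_{k+1}^{-1}-\mathcal D_k^{-1}\|_2$. These numbers must be summable in [3, Theorem 5.13]. Here they need only be small on average.

We next show that a suitable choice of $B_k$ improves the rate. Until the end of Section 5.3 the norm is fixed and Euclidean; a scaled norm reduces to this case by a linear change of variables. Let $\mathcal M$ be the closed convex cone of matrices with positive semidefinite symmetric part. Assume there are $J\in\mathcal M$ with $\|J\|_2\le L$, and $M\ge0$, such that for all $x,y\in K$,
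$$\|F(y)-F(x)-J(y-x)\|\le M\max\{\|x-x^*\|,\|y-x^*\|\}\,\|y-x\|.\tag{14}$$
This follows from the hypotheses of [3, Theorem 5.7] with $J=\nabla F(x^*)$, because $\nabla F$ is then bounded by $L$ and Lipschitz near $x^*$. If $K$ has empty interior, first restrict the problem to its affine hull.

Choose any $H_0\in\mathcal M$. With $d_k=w_k-x_k$, perform step 2 at every iteration using
$$B_k=H_k+\frac{I}{\alpha(k+1)},\qquad H_{k+1}=\Pi_{\mathcal M}\Big(H_k+\frac{(F(w_k)-F(x_k)-H_kd_k)\,d_k^\top}{\|d_k\|^2}\Big).\tag{15}$$
The update is made whether or not $w_k$ is accepted, and $d_k\ne0$ because $x_k\notin S$. The Frobenius projection $\Pi_{\mathcal M}$ sets the negative eigenvalues of the symmetric part to zero.

**Theorem 5.8 (Global superlinear rate).** Let $m>0$, assume (14), and use (15). Define the finite constant
$$E=3\|H_0-J\|_F^2+\frac5{\alpha^2}+6\sum_{k\ge0}\min\Big\{4L^2,\ \frac{2M^2g_0}{\alpha m_\alpha^2}(k+2)^2\theta^k\Big\}.$$
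Then (11) holds, all but finitely many scaled steps are accepted, and $x_k\to x^*$ Q-superlinearly. If $\eta=0$, then for every $N\ge1$,
$$g_\alpha(x_N)\le\min\Big\{1-\rho,\ \frac{9E}{m_\alpha^2N}\Big\}^Ng_\alpha(x_0).\tag{16}$$

**Proof.** The bound (11) is Theorem 5.3. Put
$$e_k=F(w_k)-F(x_k)-B_kd_k,\qquad\omega_k=\|e_k\|/\|d_k\|.$$
By (9), $e_k\in F(w_k)+\partial h(w_k)$, and the subgradient inequality at $w_k$ gives
$$\langle F(x_k),x_k-w_k\rangle+h(x_k)-h(w_k)\ge\langle B_kd_k,d_k\rangle.\tag{17}$$

We first prove that $\sum_k\omega_k^2\le E$. Lemma 2.5(i), with $b=1/(\alpha(k+1))$, gives $\|d_k\|\le\alpha(k+1)\sqrt{2g_k/\alpha}$. Since $\alpha\le1/m_\alpha$, it follows from (11) that
$$\|x_k-x^*\|+\|d_k\|\le\frac{k+2}{m_\alpha}\sqrt{2\theta^kg_0/\alpha}.$$
Let $u_k=d_k/\|d_k\|$ and $f_k=(F(w_k)-F(x_k)-Jd_k)/\|d_k\|$. By (14) and $\|f_k\|\le2L$, the number $\|f_k\|^2$ is at most the $k$th term of the series in $E$.

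We now use the Frobenius-norm argument of [19]. The matrix inside the projection in (15), minus $J$, equals
$$(H_k-J)(I-u_ku_k^\top)+f_ku_k^\top.$$
These two terms are orthogonal, and $\Pi_{\mathcal M}$ is nonexpansive and fixes $J$. Therefore
$$\|H_{k+1}-J\|_F^2\le\|H_k-J\|_F^2-\|(H_k-J)u_k\|^2+\|f_k\|^2.$$
Summing gives $\sum_k\|(H_k-J)u_k\|^2\le\|H_0-J\|_F^2+\sum_k\|f_k\|^2$. Moreover,
$$\omega_k^2\le3\|(H_k-J)u_k\|^2+3\|f_k\|^2+\frac3{\alpha^2(k+1)^2}.$$
Hence $\sum_k\omega_k^2\le E$.

Suppose next that $\omega_k\le m_\alpha/3$. Then $\langle B_kd_k,d_k\rangle\ge(m-\omega_k)\|d_k\|^2\ge\frac23m_\alpha\|d_k\|^2$. By (17) and Lemma 2.5(i) and (iii),
$$g_\alpha(w_k)\le\tfrac\alpha2\omega_k^2\|d_k\|^2\le\Big(\frac{3\omega_k}{2m_\alpha}\Big)^2g_k\le\tfrac14\mathcal T_k.$$
So $w_k$ is accepted. Strong monotonicity of $F+\partial h$ gives $m\|w_k-x^*\|\le\omega_k\|d_k\|$, and hence
$$\|x_{k+1}-x^*\|\le\frac{\omega_k}{m-\omega_k}\|x_k-x^*\|.$$
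Since $\omega_k\to0$, this proves the asymptotic claims.

Finally let $\eta=0$. Then $g_{k+1}\le(3\omega_k/m_\alpha)^2g_k$ for every $k$. We have just shown this when $\omega_k\le m_\alpha/3$, and otherwise it follows from $g_{k+1}\le g_k$. Multiplying these bounds and applying the arithmetic–geometric mean inequality gives $g_N\le(9E/(m_\alpha^2N))^Ng_0$. Together with Theorem 5.3, this is (16). ∎

### 5.3 Monotone operators

For $m=0$ we combine the gap with the squared distance to a solution, as is done for continuous projection dynamics [24].

**Lemma 5.9 (Distance estimate).** Let $x\in C$, $x^*\in S$, $s>0$, $\beta=\alpha+s$ and $c=\alpha+\beta sL$. Then
$$\|x(s)-x^*\|^2\le\|x-x^*\|^2-\frac{s^2}\beta g_\alpha(x)+\Big(s+\frac{8c^2}\alpha\Big)\Delta(x,s).$$

**Proof.** Use the notation (7), and put $R=R(x,s)$, $y_p=x-\beta p$ and $y_q=x-\beta q$. By (4),
$$\xi_p:=p-F(x)\in\partial h(y_p),\qquad\xi_q:=q-F(z)\in\partial h(y_q).$$
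Monotonicity with (MVI), and the two subgradient inequalities, give
$$\begin{aligned}
\langle F(z),z-x^*\rangle&\ge h(x^*)-h(z),\\
\langle\xi_q,y_q-x^*\rangle&\ge h(y_q)-h(x^*),\\
h(y_q)&\ge h(y_p)+\langle\xi_p,y_q-y_p\rangle.
\end{aligned}$$
Combining them yields $\langle q,z-x^*\rangle\ge-E_1-E_2$, where
$$E_1=h(z)-h(y_p)-\langle\xi_p,z-y_p\rangle,\qquad E_2=\langle\xi_p-\xi_q,z-y_q\rangle.$$

Since $z-y_p=\alpha p$, Lemma 3.1 and then (6) with $t=s/(4\alpha)$ give
$$E_1=\alpha\Psi_\alpha(z,F(x))-\tfrac\alpha2\|p\|^2\le g_\alpha(x)-R-\tfrac\alpha2\|p\|^2\le\tfrac{4\alpha}sR+\tfrac s8\|p\|^2.$$
The vector $f=F(x)-F(z)$ satisfies $\langle f,p\rangle\ge0$ and $\|f\|\le sL\|p\|$. Therefore
$$E_2=\langle p-q-f,\ \alpha p-\beta(p-q)\rangle\le c\|p\|\|p-q\|-\beta\|p-q\|^2.$$

Insert these bounds into the identity
$$\|x(s)-x^*\|^2=\|x-x^*\|^2-2s\langle q,z-x^*\rangle+s^2\|p-q\|^2-s^2\|p\|^2.$$
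Using $s^2\le2s\beta$ and $2sc\|p\|\|p-q\|\le\frac{s^2}4\|p\|^2+4c^2\|p-q\|^2$, we obtain
$$\|x(s)-x^*\|^2\le\|x-x^*\|^2-\tfrac{s^2}2\|p\|^2+8\alpha R+4c^2\|p-q\|^2.$$
By (6) with $t=s/\alpha$, we have $\frac{s^2}2\|p\|^2\ge\frac{s^2}\beta g_\alpha(x)-sR$. The claim follows because $c\ge\alpha$ and $\Delta(x,s)\ge R+\frac\alpha2\|p-q\|^2$. ∎

**Theorem 5.10 (Monotone problems).** Let $m\ge0$ and $\alpha>0$. Suppose there is $b>0$ such that every trial matrix satisfies $\langle B_kv,v\rangle\ge b\|v\|^2$ for all $v$.

(i) The iterates converge to a point of $S$, and $g_\alpha(x_k)=o(1/k)$.

(ii) Suppose that, for some $\tau>0$, $g_\alpha(x)\ge\tau\operatorname{dist}(x,S)^2$ whenever $g_\alpha(x)$ is sufficiently small. Then the iterates and the gap converge R-linearly.

**Proof.** We may assume $b\le1/\alpha$. Below, $c_0,\dots,c_4$ are positive constants that do not depend on $k$ or on $x^*\in S$. At every iteration,
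$$\|x_{k+1}-x_k\|\le c_0\sqrt{\mathcal T_k}.\tag{18}$$
For arc steps this follows from (13), which gives $\|q\|\le(1+\bar sL)\|p\|$. For scaled steps it follows from (17) and Lemma 2.5(i).

At an arc step, $\delta\Delta(x_k,s_k)\le(\mathcal T_k-\mathcal T_{k+1})/(1-\eta)$ and $s_{\min}\le s_k\le\bar s$. Lemma 5.9 therefore gives
$$\|x_{k+1}-x^*\|^2+c_1\mathcal T_{k+1}+c_2g_k\le\|x_k-x^*\|^2+c_1\mathcal T_k.\tag{19}$$
At an accepted scaled step, $\mathcal T_{k+1}\le\frac{1+\eta}2\mathcal T_k$. Hence, over all accepted scaled steps $j\ge k$, the values $g_j$ sum to $O(\mathcal T_k)$ and the step lengths sum to $O(\sqrt{\mathcal T_k})$.

Fix $k$ and $x^*\in S$. For $j\ge k$ put
$$W_j=\Big(\|x_j-x^*\|^2+c_1\mathcal T_j+c_2\sum_{k\le i<j,\ i\text{ an arc step}}g_i\Big)^{1/2}.$$
By (19), $W_j$ does not increase at an arc step. At a scaled step it increases by at most the step length. So $W_j$ converges, and $W_j\le W_k+O(\sqrt{\mathcal T_k})$. Taking $x^*$ nearest to $x_k$, we obtain
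$$\sum_{j\ge k}g_j=O\big(\operatorname{dist}(x_k,S)^2+\mathcal T_k\big).$$
Summing $\mathcal T_{j+1}\le\eta\mathcal T_j+(1-\eta)g_{j+1}$ then gives
$$\Sigma_k:=\sum_{j\ge k}\mathcal T_j\le c_3\big(\operatorname{dist}(x_k,S)^2+\mathcal T_k\big).\tag{20}$$

(i) The sequence $\mathcal T_k$ is nonincreasing and summable, so $g_k\le\mathcal T_k=o(1/k)$. The convergence of $W_j$ shows that $\|x_j-x^*\|$ converges for each $x^*\in S$. By (5), $\|x_k-y_\alpha(x_k)\|^2\le2\alpha g_k\to0$. The map $y_\alpha(x)=\operatorname{prox}_{\alpha h}(x-\alpha F(x))$ is continuous on $K$, so every cluster point lies in $S$. Taking such a point as $x^*$ proves convergence.

(ii) For large $k$, the error bound and (20) give $\Sigma_k\le c_4\mathcal T_k=c_4(\Sigma_k-\Sigma_{k+1})$. Thus $\Sigma_k$ decays geometrically, and so do $\mathcal T_k$ and $g_k$. By (18), the iterates converge R-linearly. ∎

The error bound in (ii) holds whenever $F$ is affine and $h$ is polyhedral. In that case $x-y_\alpha(x)$ is piecewise affine. Robinson's theorem [25] then bounds $\operatorname{dist}(x,S)$ by a multiple of $\|x-y_\alpha(x)\|\le\sqrt{2\alpha g_\alpha(x)}$ whenever this residual is small.

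### 5.4 Equilibrium problems

Here we replace Assumption 4.1 by conditions on $G$. Let $G(x,x)=0$, let $G(x,\cdot)$ be convex, and let $G$ be differentiable with locally Lipschitz partial gradients $\nabla_1G,\nabla_2G$. Fix a scaled norm $\|v\|^2=\langle v,\mathcal D^{-1}v\rangle$. Mastroeni's gap is
$$g_\alpha^{\rm EP}(x)=-\min_{y\in K}\big\{G(x,y)+\tfrac1{2\alpha}\|y-x\|^2\big\}.$$
It is $C^1$ and vanishes exactly on $S$ [2]. With $y$ the minimizer and $d=y-x$,
$$\nabla g_\alpha^{\rm EP}(x)=-\nabla_1G(x,y)+\tfrac1\alpha\mathcal D^{-1}d,\qquad g_\alpha^{\rm EP}(x)\ge\tfrac1{2\alpha}\|d\|^2.\tag{21}$$
The inequality follows from strong convexity of the inner problem. Strong convexity also makes $y$, and hence the gradient, locally Lipschitz in $x$.

SGFM sets $x_{k+1}=x_k+\lambda_kd_k$. With $v_k=\nabla g_\alpha^{\rm EP}(x_k)$, $\delta_1\in(0,1)$ and $\mathcal T_k$ the moving average of the values $g_\alpha^{\rm EP}(x_k)$, its backtracking returns $\lambda_k\le1$ satisfying
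$$g_\alpha^{\rm EP}(x_{k+1})\le\mathcal T_k+\delta_1\lambda_k\langle v_k,d_k\rangle.\tag{22}$$
Global convergence is proved in [3, Theorem 5.18] assuming that $S\neq\emptyset$, that the gap is coercive, and that the *direction condition*
$$\langle v_k,d_k\rangle\le-\kappa_0\|d_k\|^2\qquad\text{for all }k\tag{23}$$
holds with some $\kappa_0>0$. Under these hypotheses, $\lambda_k\ge\lambda_{\min}>0$ and the segments $[x_k,x_k+d_k]$ lie in a compact convex subset of $K$ [3, Lemma 5.3 and Remark 5.4].

**Theorem 5.11 (Equilibrium rate).** Let $\alpha>0$ be arbitrary.

(i) If $G(x,y)+G(y,x)\le-m\|x-y\|^2$ on $K\times K$ with $m>0$, then Algorithm 1, applied with $F(x)=\nabla_2G(x,x)$ and $\varphi=0$, converges R-linearly to the solution of (EP). Moreover $g_\alpha^{\rm EP}(x_k)\le\theta^kg_\alpha(x_0)$, with $L$ as in Remark 5.5.

(ii) If $S\ne\emptyset$, the gap $g_\alpha^{\rm EP}$ is coercive and (23) holds, then the SGFM iterates converge R-linearly to a solution, and $g_\alpha^{\rm EP}(x_k)\to0$ R-linearly.

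**Proof.** (i) We use the standard linearization. A point $x$ solves (EP) exactly when it minimizes $G(x,\cdot)$ over $K$, that is, when it solves the VI for $F$. Convexity gives $G(x,y)\ge\langle F(x),y-x\rangle$. Hence $g_\alpha^{\rm EP}\le g_\alpha$, and
$$\langle F(x)-F(y),x-y\rangle\ge-G(x,y)-G(y,x)\ge m\|x-y\|^2.$$
The map $F$ is locally Lipschitz and strongly monotone, so the VI has a unique solution [23]. Theorem 5.3 and Remark 5.5 apply.

(ii) Let $\ell$ be a Lipschitz constant of $\nabla_1G$ in its first argument, with both arguments in the compact set above. With $y_k=x_k+d_k$,
$$0=G(y_k,y_k)\le G(x_k,y_k)+\langle\nabla_1G(x_k,y_k),d_k\rangle+\tfrac\ell2\|d_k\|^2.$$
Substitute $G(x_k,y_k)=-g_\alpha^{\rm EP}(x_k)-\frac1{2\alpha}\|d_k\|^2$ and (21), and then use (23):
$$g_\alpha^{\rm EP}(x_k)\le-\langle v_k,d_k\rangle+\tfrac12\big(\ell+\tfrac1\alpha\big)\|d_k\|^2\le-c\,\langle v_k,d_k\rangle,\qquad c=1+\frac{\ell+1/\alpha}{2\kappa_0}.$$
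By (22), Lemma 5.1(ii) applies with $\rho=\delta_1\lambda_{\min}/c$, so the gap decays geometrically. By (21), so do the step lengths. The iterates therefore converge R-linearly, and the limit has zero gap. ∎

For $G(x,y)=\langle F(x),y-x\rangle$ with $F$ strongly monotone and $C^{1,1}$, condition (23) is Fukushima's descent inequality [1], and coercivity follows from Lemma 2.5(ii). Part (ii) thus shows that SGFM itself converges R-linearly without the restriction on $\alpha$ in [3, Theorem 5.7].

Remark 5.19 of [3] states that strong monotonicity of $G$ implies (23). The next example shows that it does not, so part (i) covers problems that part (ii) does not. The relations among such monotonicity conditions are studied in [26].

**Example 5.12.** On $K=\mathbb R$ with $\mathcal D=1$, let
$$G(x,y)=x(y-x)+\tfrac14\sin^2(x)\,(y-x)^2.$$
This bifunction is smooth, convex in $y$, and strongly monotone with modulus $\frac12$. Its gap is
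$$g_\alpha^{\rm EP}(x)=\frac{\alpha x^2}{2+\alpha\sin^2x}.$$
For every $\alpha>0$ and all large integers $j$, the value at $(j+\frac12)\pi$ is below the values at $j\pi$ and $(j+1)\pi$. So the gap has a local minimizer between these two points. There the gradient vanishes while $d\ne0$, and (23) fails. Part (i) applies with $F(x)=x$.

## 6. Conclusion

Enlarging the regularization parameter by the step length produces an arc along which the regularized gap of a monotone Lipschitz problem does not increase for short steps. Under strong monotonicity, a non-monotone search on this arc lowers the complexity of gap descent from order $\kappa^2\log(1/\varepsilon)$ to the optimal order $\kappa\log(1/\varepsilon)$, without derivatives or problem constants. The decrease is available from every feasible point, so arbitrary scaled steps can be inserted, and Broyden steps give a global superlinear rate.

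The results are theoretical, and we report no numerical experiments. Our complexity bounds count operator evaluations and assume exact subproblem solutions; for a nonsymmetric matrix, (9) can cost much more than a projection. Optimality is proved for Euclidean norms in high dimension, and we do not know whether the factor $1/\gamma$ is needed in other norms. The pseudomonotone and strongly quasiconvex questions raised in [3] are not settled here.
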